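# Lyapunov Functionals for Oscillating Cyclic Gene Regulatory Networks with Time Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an energy for the gene regulatory networks with negative cyclic feedback, Hill kinetics and time delay studied by Takada, Hori and Hara. The number of genes, the rates and the delays are arbitrary. We assume that the loop gain at the equilibrium exceeds one, without which no oscillation is possible. The energy is a sum of functions of two neighboring concentrations and a single integral over the delay interval. It never increases, and on the global attractor it stays constant only at the equilibrium and on periodic orbits. Its ingredients do not depend on the delay. They are averages over the periodic signals that the loop transmits without distortion, which are not available in closed form. We express the energy of every periodic orbit through one scalar phase function. This gives an exact condition for oscillations and identifies the stable isolated periodic orbits as the local minima. For almost every delay, it also shows that bounded solutions settle near a single periodic orbit or the equilibrium under arbitrary small perturbations, including ones that break the cyclic structure.

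## 1 Introduction

A ring of genes with delayed negative feedback is the standard model of a biochemical clock. It describes the Repressilator and the Hes7 oscillator of somitogenesis. Such a clock is often pictured as a ball rolling into the circular valley of a landscape. This paper constructs the landscape.

Takada et al. (2012) derived graphical and analytic conditions for oscillations in these networks. They combined local instability of the equilibrium with the Poincaré-Bendixson theorem of Mallet-Paret and Sell (1996). Their conditions are only sufficient, and their notion of oscillation includes homoclinic orbits. Later work predicted oscillation profiles by harmonic balance (Hori et al., 2013) and located a periodic orbit on the boundary of an unstable manifold (Ivanov and Lani-Wayda, 2024). Sufficient conditions for global stability are also known (Enciso, 2007; Ahsen et al., 2014). In a general monotone loop, however, a stable equilibrium can coexist with an oscillation (Jovanović et al., 2008).

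Two kinds of Lyapunov functions have been used for these systems. Those of Arcak and Sontag (2006) are real-valued and built stage by stage, but they apply under conditions that exclude oscillations. The count of sign changes used by Mallet-Paret and Sell applies to all parameters, but it is integer-valued and cannot detect the approach to a limit cycle. To our knowledge, no stagewise real-valued functional has been available in the oscillatory regime.

Our aims are (i) to construct such a functional for every network whose loop gain exceeds one, and (ii) to use it to study the existence, stability and robustness of oscillations. The idea is to count the sign changes between a solution and a periodic reference signal, and to average over the phase of the reference. After averaging, the reference no longer has to solve the equation with the correct delay. There are then enough references to fill a disc in each phase plane, and averaging over the disc gives the functional (Theorem 1).

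Several ingredients have precedents. Lyapunov functions were constructed for scalar parabolic equations by Zelenyak (1968), for reflection symmetric equations on the circle by Fiedler et al. (2014), and for tridiagonal systems by Fiedler and Gedeon (1999). Those systems have no periodic orbits. Slijepčević (2018) averaged the zero number of parabolic equations over invariant measures. For scalar delay equations, López-Nieto (2025) showed that branches of periodic solutions are parametrized by amplitude and have nested projections. Our auxiliary Proposition 2 is a statement of this kind for loops.

The rest of the paper is arranged as follows. Section 2 introduces the model. Section 3 proves a dissipation identity for each reaction stage, and Section 4 assembles the functional. Section 5 gives conditions for the existence and stability of oscillations. Section 6 treats robustness and biological consequences, Section 7 treats two known networks, and Section 8 concludes.

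## 2 Model of Cyclic Gene Regulatory Networks with Time Delay

### 2.1 The model

The mRNA and protein concentrations of $N\ge1$ genes obey

$$\dot r_i=-a_ir_i+\beta_if_i(p_{i-1}(t-\tau_{p_{i-1}})),\qquad \dot p_i=-b_ip_i+c_ir_i(t-\tau_{r_i}),\tag{1}$$

with indices modulo $N$, positive rates and nonnegative delays. Each $f_i$ is a repressor $1/(1+p^{\nu_i})$ or an activator $p^{\nu_i}/(1+p^{\nu_i})$, with $\nu_i\ge1$.

**Assumption 1.** The number of repressors is odd.

Then there is a unique equilibrium. Every nonnegative solution eventually stays in a fixed compact subset of the positive orthant. Indeed, the Hill functions give upper bounds, a repressor turns an upper bound into a positive lower bound, and this bound propagates around the ring.

### 2.2 Chain form and omega-limit sets

Shift each variable in time, subtract its equilibrium value, and reverse the sign after each repressor. With $n=2N$, the system (1) becomes

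$$\dot x_j=d_j\bigl(g_j(x_{j-1})-x_j\bigr),\qquad j=1,\dots,n,\tag{2}$$

$$x_0(t)=-x_n(t-\tau).\tag{3}$$

Here $x_n=p_N-p_N^*$, $d_j>0$, and $\tau=\sum_i(\tau_{r_i}+\tau_{p_i})$ is the total delay. The variable $x_j$ ranges over an open interval $I_j$. Each $g_j:I_{j-1}\to I_j$ is analytic, with $g_j'>0$ and $g_j(0)=0$.

The state $x_t$ consists of $x_1(t),\dots,x_{n-1}(t)$ and the history $x_n(t+\cdot)\in C^1[-\tau,0]$, whose derivative at $0$ agrees with (2). Every solution has such a state after time $\tau$. A solution is *complete* if it is defined on $\mathbb R$ and stays in a compact subset of $\prod I_j$. The states of the complete solutions form the global attractor.

Define the static map and the loop gain by

$$G(\xi):=g_n\circ\dots\circ g_1(-\xi),\qquad \Lambda:=-G'(0).$$

In the notation of Takada et al. (2012), $\Lambda=L^N$. If $\Lambda\le1$, the equilibrium attracts all solutions for every delay (Enciso, 2007). We therefore impose Assumption 1 and the following throughout.

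**Assumption 2.** $\Lambda>1$.

**Lemma 1.** *The map $G^2=G\circ G$ has exactly three fixed points $A_-<0<A_+$, and $G(A_\pm)=A_\mp$. Moreover, $G^2(\xi)>\xi$ on $(0,A_+)$ and $G^2(\xi)<\xi$ for $\xi>A_+$.*

The proof is in Appendix A. We need the next result only when periodic orbits are not isolated.

**Proposition 1.** (Mallet-Paret and Sell, 1996; Mallet-Paret and Smith, 1990, for $\tau=0$) *The omega-limit set of a solution of (2), (3) is either a single nonconstant periodic orbit, or consists of solutions that tend to the equilibrium in both time directions.*

## 3 Dissipativity of the Reaction Stages

### 3.1 Waveforms

A *waveform* is a nonconstant periodic solution $z=(z_0,\dots,z_n)$ of (2) such that $z_0(t)=-z_n(t-\sigma)$ for some real $\sigma$. We call $\sigma$ an *admissible shift* and $\max z_n$ the *amplitude*. The definition does not involve $\tau$. The periodic solutions of the network are the waveforms for which $\tau$ is admissible.

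An *annulus* is a bounded $C^1$ family of waveforms $Z(C,s)$, with amplitude $C$ in an open interval $J$ and least period $T(C)$, such that each map

$$P_j:(C,\ s\bmod T(C))\mapsto(Z_j,\dot Z_j),\qquad j=0,\dots,n,$$

is a $C^1$ embedding into the plane. For $j\ge1$, equation (2) shows that $(Z_j,\dot Z_j)$ and $(Z_{j-1},Z_j)$ determine each other. Hence the latter pair is an embedding too.

Let $\rho\ge0$ be continuous and integrable on $J$, and put $dm=\rho(C)\,dC\,ds/T(C)$. Let $w_j$ be the density of the image of $m$ under $P_j$, extended by zero. We call $\rho$ a *weight* if all $w_j$ are continuous. Every compactly supported $\rho$ is a weight. So is every positive $\rho$ that decays fast enough at the ends of $J$.

### 3.2 Storage functions and supply rates

Write $Y_j:=Z_j\circ P_{j-1}^{-1}$, and define

$$H_j(a,b):=m\{(a-Z_{j-1})(b-Z_j)<0\},\qquad S_j(a,u):=\int|u-v|\,w_j(a,v)\,dv,\tag{4}$$

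$$D_j(a,u,b):=2\int|u-v|\;\mathbf 1\{(u-v)(b-Y_j(a,v))>0\}\;w_{j-1}(a,v)\,dv.\tag{5}$$

All three are nonnegative. The function $S_j$ is Rice's formula for the rate at which a signal with value $a$ and slope $u$ crosses the waveforms. Since $Z_0(C,\cdot)$ is a translate of $-Z_n(C,\cdot)$, we have

$$S_0(a,u)=S_n(-a,-u).\tag{6}$$

This is where the shifts of the waveforms disappear.

**Lemma 2.** *For any annulus and weight, $H_j$ is $C^1$. Along every solution of (2) with a $C^1$ input $x_0$,*

$$\frac d{dt}H_j(x_{j-1},x_j)=S_{j-1}(x_{j-1},\dot x_{j-1})-S_j(x_j,\dot x_j)-D_j(x_{j-1},\dot x_{j-1},x_j).\tag{7}$$

**Proof.** The function $H_j$ is the mass of two quadrants under a continuous density with compact support, so it is $C^1$. Put $u'=d_j(g_j(a)-b)$. On the set $Z_j=b$, the differences $a-Z_{j-1}$ and $u'-\dot Z_j$ have the same sign. Therefore

$$\partial_aH_j=-\int\operatorname{sgn}(b-Y_j(a,v))\,w_{j-1}(a,v)\,dv,\qquad \partial_bH_j=-\int\operatorname{sgn}(u'-v)\,w_j(b,v)\,dv.$$

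Let $\chi$ be a mollified sign function. By periodicity, the $s$-derivative of $\chi(a-Z_{j-1})\chi(b-Z_j)$ has zero integral against $m$. Let $\chi\to\operatorname{sgn}$. Dominated convergence applies because $Y_j(a,v)=b$ for at most one $v$, and it gives

$$\int v\operatorname{sgn}(b-Y_j(a,v))\,w_{j-1}(a,v)\,dv+\int v\operatorname{sgn}(u'-v)\,w_j(b,v)\,dv=0.$$

Adding this identity to $u\,\partial_aH_j+u'\partial_bH_j$ yields

$$u\,\partial_aH_j+u'\partial_bH_j=-\int(u-v)\operatorname{sgn}(b-Y_j(a,v))\,w_{j-1}(a,v)\,dv-S_j(b,u').$$

The first term on the right equals $S_{j-1}(a,u)-D_j(a,u,b)$. □

**Lemma 3.** *Suppose that all $D_j$ vanish along such a solution on a time interval. Suppose also that $(x_k,\dot x_k)=P_k(C,s_0)$ at a time $t_0$ in the interval, for some $k$ and some $C$ with $\rho(C)>0$. Then $x(t)=Z(C,s_0+t-t_0)$ on the whole interval.*

**Proof.** Fix a time and a point $\zeta$ of the annulus at which $\rho>0$ and $Z_{j-1}(\zeta)=x_{j-1}$. Near $v_0=\dot Z_{j-1}(\zeta)$, the map $v\mapsto Y_j(x_{j-1},v)$ is continuous and injective, hence strictly monotone. If exactly one of the factors $\dot x_{j-1}-v$ and $x_j-Y_j(x_{j-1},v)$ vanished at $v_0$, their product would change sign there, and $D_j$ would be positive. Thus

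$$P_{j-1}(\zeta)=(x_{j-1},\dot x_{j-1})\iff P_j(\zeta)=(x_j,\dot x_j).$$

Contact in one phase plane therefore implies contact in all of them, at the same $\zeta$.

It follows that, near $t_0$, we have $x(t)=Z(\zeta(t))$ and $\dot x(t)=\dot Z(\zeta(t))$. Since $(Z_{n-1},Z_n)$ is an embedding, $\zeta$ is $C^1$ and $\dot\zeta=(0,1)$. The set of times at which the asserted equality holds is thus both open and closed. □

### 3.3 The family of all waveforms

The *lag* $\ell$ of a waveform is the sum, over $j=1,\dots,n$, of the time per period during which $z_{j-1}z_j<0$. Let $\omega_*>0$ be the solution of $\prod_j|1+i\omega_*/d_j|=\Lambda$.

**Proposition 2.** *Up to translation, there is exactly one waveform of each amplitude $A\in(0,A_+)$, and there are no others. These waveforms form an annulus with the following properties.*

*(i) Each component has one maximum and one minimum per period, both nondegenerate. The curves $P_j(A,\cdot)$ surround the origin, expand as $A$ increases, and shrink to the origin as $A\to0$.*

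*(ii) The union $\Omega$ of the origin and the curves $P_n(A,\cdot)$ is open. It contains the interior of each curve and the segment $(A_-,A_+)\times\{0\}$.*

*(iii) A shift $\sigma$ is admissible if and only if*

$$\Phi_\sigma(A):=\frac{2\sigma+\ell(A)}{T(A)}\tag{8}$$

*is an odd integer.*

*(iv) The function $\Phi_\sigma$ is $C^1$ and extends continuously to $[0,A_+]$, with*

$$\Phi_\sigma(0)=\frac1\pi\Bigl(\omega_*\sigma+\sum_j\arctan\frac{\omega_*}{d_j}\Bigr),\qquad\Phi_\sigma(A_+)=0.$$

The proof, in Appendix B, applies Lemmas 2 and 3 to small annuli. From now on we use the full annulus, and we call $\Phi:=\Phi_\tau$ the *phase function*. When $\Phi(A)$ is odd, $\Gamma_A$ denotes the periodic orbit of amplitude $A$. We write $\Gamma_0$ for the equilibrium.

## 4 Lyapunov Functional for the Closed Loop

### 4.1 The functional and its levels

For a weight $\rho$, define

$$E(x_t):=\sum_{j=1}^nH_j(x_{j-1}(t),x_j(t))+\int_{t-\tau}^tS_n(x_n(\theta),\dot x_n(\theta))\,d\theta.\tag{9}$$

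This is a continuous nonnegative function of the state. Summing (7) and using (3) and (6), we obtain

$$\frac d{dt}E(x_t)=-\sum_{j=1}^nD_j(x_{j-1},\dot x_{j-1},x_j)\le0.\tag{10}$$

We say that a state is *inside* $C$ if two conditions hold. Each point $(x_{j-1},x_j)$ is strictly inside the curve $(Z_{j-1},Z_j)(C,\cdot)$, and the history of $(x_n,\dot x_n)$ is strictly inside $P_n(C,\cdot)$.

**Lemma 4.** *(a) If a state is inside every $C$ with $\rho(C)>0$, its energy is $\int\Phi\rho\,dC$.*

*(b) Let $\sigma$, of either sign, be admissible for $z=Z(A,\cdot)$. Then, for all $t$,*

$$\sum_jH_j(z_{j-1}(t),z_j(t))+\int_{t-\sigma}^tS_n(z_n,\dot z_n)\,d\theta=\int\Phi_\sigma(\max\{A,C\})\,\rho(C)\,dC.$$

The proof is in Appendix C. For the equilibrium and for every periodic orbit, the lemma gives

$$E(\Gamma_A)=\int_0^{A_+}\Phi(\max\{A,C\})\,\rho(C)\,dC.\tag{11}$$

### 4.2 Strict decrease

**Theorem 1.** *Consider the network (1) under Assumptions 1 and 2. Define $H_j$ and $S_n$ by (4) with a positive weight on $(0,A_+)$. These functions are independent of $\tau$, and the following hold for every $\tau\ge0$.*

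*(i) The functional $E$ is nonincreasing along all solutions. Its values at the equilibrium and on the periodic orbits are given by (11).*

*(ii) If a complete solution is neither the equilibrium nor periodic, then $E(x_{t'})<E(x_t)$ whenever $t'>t+\tau$.*

*(iii) Every solution converges to the equilibrium or to a single periodic orbit. There are no homoclinic orbits and no cycles of connecting orbits.*

**Proof.** Part (i) is (10) and (11). We prove the rest in three steps.

*Step 1: a complete solution with constant $E$ is the equilibrium or is periodic.* If $(x_n,\dot x_n)$ meets $\Omega\setminus\{0\}$, this follows from Lemma 3. If it vanishes identically, then $x=0$. By connectedness, the only other possibility is that it stays outside $\Omega$. We exclude this case.

Let $M=\sup x_n$ and $M'=\inf x_n$. Variation of constants in (2) gives $M\le G(M')$ and $M'\ge G(M)$. Hence $M\le G^2(M)$, and Lemma 1 gives $A_-\le M'\le M\le A_+$. Moreover $M>A_-$, because $M=A_-$ would force $M'\ge A_+$.

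After passing to a limit of translates, we may assume $x_n(0)=M$. The point $(M,0)$ is outside $\Omega$, so $M=A_+$. Each $x_j$ is at most $g_j\circ\dots\circ g_1(-A_-)$. By variation of constants, equality for $j=n$ at time $0$ forces equality for all $j=0,\dots,n$ and all $t\le0$. Thus $x_n(t)=A_+$ and $x_n(t-\tau)=A_-$ for $t\le0$, a contradiction.

*Step 2: every complete solution has $(x_n,\dot x_n)\in\Omega$ at all times.* By LaSalle's principle and Step 1, its alpha- and omega-limit sets are unions of orbits $\Gamma_A$. Choose $A_1<A_+$ with $\Phi<1$ on $[A_1,A_+]$. All these orbits have $A<A_1$.

Take a nonzero weight $\rho_1$ supported in $(A_1,A_+)$. By (11), its functional has the same value on every $\Gamma_A$, so it is constant along the solution. If the solution met a curve $P_n(C,\cdot)$ with $\rho_1(C)>0$, Lemma 3 would make it periodic with amplitude $C$, which is impossible. Its limit sets lie inside that curve, so the solution does too.

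*Step 3: conclusion.* Suppose that $E$ is constant along a complete solution on $[t,t']$, where $t'>t+\tau$. By Step 2 and Lemma 3, $(x_0,\dots,x_n)$ agrees there with zero or with a waveform. In the second case, (3) and the injectivity of $P_n$ show that $\tau$ is admissible.

The agreement extends to all later times by uniqueness. It also extends to all earlier times. For $\tau>0$ this is because $x_n$ determines $x_{n-1},\dots,x_0$ through (2), and hence determines $x_n(\cdot-\tau)$. For $\tau=0$ it is uniqueness for ordinary differential equations. This proves (ii), which excludes homoclinic orbits and cycles.

By Step 1, every omega-limit set is a union of orbits $\Gamma_A$. Proposition 1 shows that it is a single one. □

**Remark 1.** The proofs use only the properties listed in Section 2.2, the absorbing compact set, and $n\ge2$. They therefore also cover Goodwin chains of any length and promoters with basal expression, provided that $\Lambda>1$.

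## 5 Conditions for the Existence and Stability of Oscillations

### 5.1 Existence

Define $\tau_*:=\frac12\inf_A\,(T(A)-\ell(A))$, which may be negative.

**Theorem 2.** *Consider the network (1) under Assumptions 1 and 2. A periodic orbit exists if and only if $\Phi(A)\ge1$ for some $A\in(0,A_+)$. Otherwise the equilibrium is globally asymptotically stable. Moreover, the following are equivalent.*

*(i) $\tau>\tau_*$.*

*(ii) $\Phi(C)>1$ for some $C$.*

*(iii) For some weight, some state has lower energy than the equilibrium.*

*Every solution that passes through a state as in (iii) converges to a periodic orbit.*

**Proof.** The first statement follows from Proposition 2(iii) and the intermediate value theorem, since $\Phi>0$ on $(0,A_+)$ and $\Phi(A_+)=0$.

If there is no periodic orbit, Theorem 1 shows that all solutions converge to zero and that zero is the only complete solution. If zero were unstable, solutions starting ever closer to it would reach a fixed distance from it. A limit of their translates would be a nonzero complete solution. Hence zero is stable.

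The equivalence of (i) and (ii) follows from (8). By (11),

$$E(\Gamma_0)-E(\Gamma_A)=\int_0^A(\Phi(C)-\Phi(A))\,\rho(C)\,dC.\tag{12}$$

Under (ii), choose $A>C$ with $\Phi(A)=1$ and concentrate $\rho$ near $C$. Then (12) is positive, which gives (iii). Conversely, a state as in (iii) converges to an orbit $\Gamma_A$ for which (12) is positive. This orbit is periodic, and $\Phi(C)>\Phi(A)\ge1$ for some $C$. □

**Remark 2.** For common degradation rates, condition (iv) in Theorem 1 of Takada et al. (2012) is exactly $\Phi(0)>1$. Their test is thus the zero-amplitude case of condition (ii).

### 5.2 Stability

**Theorem 3.** *Under Assumptions 1 and 2, let $\Gamma_A$ be an isolated periodic orbit, and fix a positive weight. The following are equivalent.*

*(i) $\Gamma_A$ is orbitally asymptotically stable.*

*(ii) $E\ge E(\Gamma_A)$ in a neighborhood of $\Gamma_A$.*

*If $\Phi(A)=1$, they are also equivalent to:*

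*(iii) $\Phi-1$ changes from positive to negative at $A$.*

**Proof.** (i) ⇒ (ii): Nearby states converge to $\Gamma_A$, so (ii) holds, in fact for every weight.

(ii) ⇒ (i): We use only that the weight is positive near $A$. Suppose that $\Gamma_A$ is unstable. For small $\eta>0$, solutions starting ever closer to it first reach distance $\eta$ at times tending to infinity. A limit of their translates has distance $\eta$ at time $0$, distance at most $\eta$ before, and energy at most $E(\Gamma_A)$. By (ii), its energy is constant for $t\le0$. Lemma 3 makes it periodic, which contradicts isolation. Stability, isolation and Theorem 1(iii) give (i).

(iii) ⇒ (i): Take a weight that is positive exactly on a small interval $(A-\varepsilon,A+\varepsilon)$. By (11), an orbit $\Gamma_B$ with $B\le A-\varepsilon$ has energy $\int\Phi\rho>E(\Gamma_A)$. An orbit with $B\ge A+\varepsilon$ has energy $\Phi(B)\int\rho\ge\int\rho>E(\Gamma_A)$. Every solution converges to some orbit, so $\Gamma_A$ is a global minimum for this weight. The preceding argument applies.

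(i) ⇒ (iii): For $B$ near $A$, the shift $\sigma_B=(T(B)-\ell(B))/2$ is admissible for $z=Z(B,\cdot)$, and $\tau-\sigma_B=O(|B-A|)$. Choose $t$ so that $t-\tau$ and $t-\sigma_B$ lie on opposite sides of a maximum of $z_n$ and $z_n(t-\tau)=z_n(t-\sigma_B)$. Let $\varphi^B$ be the state read from $z$ at time $t$, with a history of length $\tau$. Its input $-z_n(t-\tau)$ equals $z_0(t)$, and $\varphi^B$ approaches $\Gamma_A$ as $B\to A$.

If (iii) fails, isolation leaves two cases.

- *$\Phi<1$ just to the left of $A$.* Take $B<A$ and a nonzero $\rho$ supported in $(B,A)$. Lemma 4(a) gives $E(\varphi^B)=\int\Phi\rho<\int\rho=E(\Gamma_A)$.
- *$\Phi>1$ just to the right of $A$.* Take $B>A$ and a nonzero $\rho$ supported in $(A,(A+B)/2)$. Between $t-\tau$ and $t-\sigma_B$ we have $z_n\ge B-O((B-A)^2)$, so $S_n$ vanishes there. Lemma 4(b) gives $E(\varphi^B)=\int\rho<\int\Phi\rho=E(\Gamma_A)$.

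In both cases, the solution from $\varphi^B$ cannot converge to $\Gamma_A$. □

## 6 Robustness and Biological Insight

### 6.1 Networks that are only approximately cyclic

Consider the perturbed network

$$\dot x_j=d_j(g_j(x_{j-1})-x_j)+u_j(t),\qquad x_0(t)=-x_n(t-\tau),\tag{13}$$

with continuous $u_j$. Along bounded solutions, this form includes weak additional regulatory links and small fluctuations of the rates. It also includes distributed or time-varying delays concentrated near their nominal values. Such perturbations can destroy the monotonicity of the number of sign changes, but a continuous functional remains usable.

**Theorem 4.** *Under Assumptions 1 and 2, the network (1) has finitely many periodic orbits for almost every $\tau\ge0$. Fix a delay with this property, a compact set $K\subset\prod I_j$, and $\eta>0$. Then there is $\varepsilon>0$ with the following property. If $|u_j|\le\varepsilon$, every solution of (13) that remains in $K$ eventually stays within distance $\eta$ of a single orbit $\Gamma_A$, possibly the equilibrium.*

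**Proof.** Periodic orbits correspond to solutions of $\tau=((2k+1)T(A)-\ell(A))/2$ with integer $k\ge0$. By Sard's theorem, for almost every $\tau$ all these solutions are simple and $\Phi(0)$ is not odd. Continuity of $\Phi$ on $[0,A_+]$ then makes their number finite.

Formula (9), with a positive weight, is also defined along (13). Put $h=\tau+1$. As $\varepsilon\to0$ and $t\to\infty$, translates by $t$ of solutions in $K$ have subsequences converging locally in $C^1$ to complete solutions of (2), (3). Arguing by contradiction with Theorem 1(ii), we obtain two facts for all small $\varepsilon$ and large $t$.

(a) There is a fixed $\delta>0$ such that $E(x_{t+h})\le E(x_t)-\delta$ whenever the state is at distance at least $\eta$ from all orbits at some time in $[t,t+h]$.

(b) For any fixed $c$ different from all $E(\Gamma_A)$, the inequality $E(x_t)\le c$ implies $E(x_{t+h})\le c$.

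Choose finitely many such $c$, spaced less than $\delta$ apart across the bounded range of $E$. Along the times $t+kh$, each occurrence of (a) takes the energy permanently below a further $c$. Hence (a) occurs only finitely often. We may assume $\eta$ so small that the neighborhoods of the orbits are disjoint, and the conclusion follows. □

### 6.2 Biological insight

The phase function increases with $\tau$. By Theorem 2, a network that oscillates at one total delay therefore oscillates at every larger one. This includes oscillations that coexist with a stable equilibrium, which local analysis cannot detect.

The functionals also restrict transitions between rhythms. Since the weight in (11) is arbitrary, a solution can run from $\Gamma_A$ to $\Gamma_B$ only if

$$\Phi(\max\{B,C\})\le\Phi(\max\{A,C\})\qquad\text{for all }C.$$

Finally, the inequality $E(x_t)<E(\Gamma_0)$ certifies sustained oscillation from one finite segment of a trajectory. Every solution attracted to an isolated stable orbit with $\Phi(A)=1$ eventually passes this test, for a weight supported just below $A$. This follows from (12) and Theorem 3.

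## 7 Applications

### 7.1 Somitogenesis clock

The Hes7 model has $N=1$. Its functional consists of two storage terms, for transcription and translation, and one integral over the protein history. For the wild type, Takada et al. (2012) find $L=1.97$, above their threshold $\bar L=1.85$. Thus $\Phi(0)>1$. The homoclinic alternative in their conclusion cannot occur, and every solution converges to the equilibrium or to a periodic orbit. For their mutant, $\Phi(0)<1$, and global stability is equivalent to $\Phi<1$ on $(0,A_+)$. We have not evaluated this condition.

### 7.2 Repressilator and larger rings

Consider an odd number $N$ of identical repressors with average delay $\bar\tau$ and $L>1$. Let $T$ and $\ell$ be the period and lag of the corresponding single self-repressing gene. Passing one of its waveforms through $N$ genes gives a waveform of the ring, with the same amplitude and period and with lag $N\ell$. The ring has the same $A_+$, so by Proposition 2 there are no others. The ring therefore oscillates if and only if

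$$\frac{2\bar\tau+\ell(A)}{T(A)}\ge\frac1N\qquad\text{for some }A\in(0,A_+).$$

The storage functions and supply rate of one gene serve for all odd $N$ and all delays. For fixed $\bar\tau$ and concentrations in a fixed compact range, the energy is $O(N)$. By (10), the total dissipation per gene is then bounded independently of the size of the ring.

## 8 Conclusion

We have constructed a strict Lyapunov functional for cyclic Hill networks with negative feedback and loop gain above one. The same stagewise functions work for every delay. They determine the existence of oscillations and the stability of isolated periodic orbits, and they give robustness for almost every delay. The construction requires the family of waveforms. We have not determined for which Hill networks the phase function is monotone. In particular, we do not decide when the limit cycle is unique or when the linear condition is necessary.

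## A Proof of Lemma 1

The gain $\Lambda$ is the product of the equilibrium values of $|pf_i'/f_i|<\nu_i$. Hence some $\nu_i>1$. A Hill function has Schwarzian derivative $-(\nu_i^2-1)/(2p^2)$, so $G^2$ has negative Schwarzian derivative. This means that $((G^2)')^{-1/2}$ is strictly convex. Thus $(G^2)'=1$ at most twice, and $G^2$ has at most three fixed points.

The map $G^2$ is bounded on the half-line $I_n$, and $(G^2)'(0)>1$. Hence it has a fixed point $A_+>0$. The third fixed point is $A_-=G(A_+)<0$, and the sign statements follow. □

## B Proof of Proposition 2

Periodic solutions of autonomous analytic equations with a constant delay are analytic (Nussbaum, 1973). This applies to waveforms, because an admissible shift can be made positive by adding periods.

**Lemma 5.** *Let $q_j>0$ be analytic and $T$-periodic, and consider analytic solutions of $\dot v_j=-d_jv_j+q_jv_{j-1}$, $j=1,\dots,n$.*

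*(a) If $y\ne0$ is a $T$-periodic solution with $y_0(t)=-y_n(t-\sigma)$, then all zeros of every $y_j$ are simple.*

*(b) Given such a $y$, the same holds for every solution $v\ne0$ that satisfies, for some constants $\alpha,\beta$,*

$$v(t+T)=v(t)+\beta y(t),\qquad v_0(t)=-v_n(t-\sigma)+\alpha y_0(t).$$

**Proof.** These solutions grow at most linearly. Hence, if one component vanishes identically, they all do. We count zeros with multiplicity.

(a) Apply Rolle's theorem to $e^{d_jt}y_j$. It shows that $y_j$ has at most as many zeros per period as $y_{j-1}$. If the counts are equal, every multiple zero of $y_{j-1}$ is a zero of $y_j$, of order one higher. Since $y_0$ and $y_n$ have the same count, equality holds at every stage. A multiple zero would then travel around the loop with ever increasing order, which is impossible.

(b) We may assume that $v$ is not a multiple of $y$. Put $v^c=v+cy$. If $\beta=0$, let $N_j(c)$ be the number of zeros of $v^c_j$ per period.

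If $\beta\ne0$, choose $t_*$ at which no $y_j$ vanishes. Let $N_j(c)$ be the number of zeros of $v_j^c$ minus that of $y_j$ on $[t_*-kT,t_*+kT]$, for large $k$. As $|k|\to\infty$, the function $v^c(\cdot+kT)/(k\beta)$ tends to $y$ locally in $C^1$, uniformly for bounded $c$. Hence $N_j(c)$ is independent of $k$ and $t_*$, and it is $\beta$-periodic in $c$.

The product $v^c_{j-1}v^c_j$ has the same sign at both ends of this interval. Thus Rolle's argument gives $N_j(c)\le N_{j-1}(c)$, with the same equality case as in (a). Since $v^c_n(t)=-v_0^{c-\alpha}(t+\sigma)$, we obtain, for any $\beta$,

$$N_0(c-\alpha)=N_n(c)\le N_0(c).$$

We claim that the monotone sequence $N_0(-l\alpha)$, $l\in\mathbb Z$, is constant.

- If $\alpha=0$ or $\alpha/\beta$ is rational, the sequence is periodic.
- If $\beta=0\ne\alpha$, it equals the count of $y_0$ for large $|l|$.
- If $\alpha/\beta$ is irrational, use Sard's theorem to choose $c$ such that $v_0^c$ has only simple zeros. Then $N_0$ is constant near $c$. The points $-l\alpha$ visit this neighborhood modulo $\beta$ for arbitrarily large positive and negative $l$.

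So equality holds at every stage. A multiple zero of some $v_j$ would give zeros of unbounded order among the functions $v_0^{-l\alpha}$. If $\beta=0$, these orders are at most $N_0(0)$. If $\beta\ne0$, reduce $-l\alpha$ modulo $\beta$ by a time translation. A single $k$ then serves for all $l$, and the orders are again bounded. This is a contradiction. □

*Step 1: shape.* Let $z$ be a waveform with least period $T$. Apply Lemma 5(a) to $y=\dot z$ and to $z(\cdot+s)-z$ for $0<s<T$. It follows that $(z_j,\dot z_j)$ is a regular simple closed curve, so its tangent $(y_j,\dot y_j)$ turns once. The tangent crosses the axis $y_j=0$ always in the same rotational sense. Hence $y_j$ has exactly two zeros per period.

At an extremum of $z_j$, we have $z_j=g_j(z_{j-1})$ and $y_{j-1}\ne0$. Therefore the maximum $A$ and the minimum $A'$ of $z_n$ satisfy

$$A<G(A'),\qquad A'>G(A).\tag{14}$$

These inequalities give $A'<0<A<G^2(A)$, and hence $A_-<A'<0<A<A_+$. It follows that all waveforms lie in one compact set, that every $z_j$ changes sign, and that every phase curve surrounds the origin.

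*Step 2: admissible shifts.* At a zero of $z_j$, the slope $\dot z_j$ has the sign of $z_{j-1}$. We can therefore choose upward and downward zeros with

$$t_{j-1}^\uparrow<t_j^\uparrow<t_{j-1}^\downarrow<t_j^\downarrow<t_{j-1}^\uparrow+T.\tag{15}$$

Then $\ell=t_n^\uparrow+t_n^\downarrow-t_0^\uparrow-t_0^\downarrow$. For an admissible $\sigma$ there is an integer $k$ with $t_n^\uparrow+\sigma=t_0^\downarrow+kT$ and $t_n^\downarrow+\sigma=t_0^\uparrow+(k+1)T$. Adding gives $2\sigma+\ell=(2k+1)T$. All translates of $\sigma$ by multiples of $T$ are admissible, which proves (iii).

*Step 3: local annuli.* Place the maximum of $z_n$ at time $0$. For $u\in C(\mathbb R/\mathbb Z)$, let $z_j[u,T]$ be the $1$-periodic response of $z_j'=Td_j(g_j(z_{j-1})-z_j)$ to the input $z_0=u$. Consider the map

$$(u,T,\sigma)\mapsto\bigl(u+z_n[u,T](\cdot-\sigma/T),\ z_{n-1}[u,T](0),\ z_n[u,T](0)\bigr).$$

The response depends smoothly on $(u,T)$ with values in $C^1$. Hence this map is $C^1$, and its derivative is Fredholm of index zero.

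In the original time, a kernel element $(\delta u,\delta T,\delta\sigma)$ gives a solution $v$ as in Lemma 5(b), with $\beta=-\delta T$ and $\alpha=-\delta\sigma$. It is analytic, because $z$ and $v+(\delta T/T)\,t\,y$ together form a periodic solution of an autonomous analytic delay equation. Since $v_{n-1}(0)=v_n(0)=0$, the lemma gives $v=0$. Thus the kernel is trivial.

Apply the inverse function theorem with the values $(0,g_n^{-1}(C),C)$. It gives a $C^1$ family of waveforms with amplitudes $C$ near $A$. The solutions $\partial_CZ$ and $\dot Z$ are independent, because $\partial_CZ_n(C,0)=1$ and $\dot Z_n(C,0)=0$. Lemma 5(b), applied to their linear combinations, shows that each $P_j$ is an immersion. It is injective on the central circle, and hence an embedding near it.

*Step 4: disjointness.* Let $x$ be any waveform, and use the functions (4) and (5) of a local annulus. Sum (7) and integrate over a period of $x$. By (6), the supply terms cancel, whatever the shift of $x$. Hence all $D_j$ vanish along $x$.

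By Lemma 3, a waveform whose phase curve meets the annulus belongs to it. Distinct waveforms therefore have disjoint, and thus nested, curves in each plane. Nesting in the plane $(z_{j-1},z_j)$ orders the maxima of both coordinates, so the order is the same for all $j$. Consequently the amplitude determines the waveform, the set of amplitudes is open, and each of its components carries an annulus. The lag is $C^1$ because the zeros in (15) are simple.

*Step 5: small amplitudes.* The characteristic equation for delay $\sigma$ is $e^{\lambda\sigma}\prod_j(1+\lambda/d_j)=-\Lambda$. Choose $\sigma>0$ for which $\pm i\omega_*$ are roots. They are the only imaginary roots. They are simple and cross transversally as $\sigma$ varies, because $\sigma+\sum_j(d_j+i\omega_*)^{-1}$ is not real.

Hopf's theorem (Hale and Verduyn Lunel, 1993, Chapter 11) gives waveforms of all small amplitudes. After normalization, they converge to the sinusoidal eigenfunction. Thus $T\to2\pi/\omega_*$ and $\ell\to(2/\omega_*)\sum_j\arctan(\omega_*/d_j)$.

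*Step 6: large amplitudes.* Let $(0,A_1)$ be the component just found. Then $T(A)\to\infty$ as $A\uparrow A_1$. Otherwise the Arzelà-Ascoli theorem would give a waveform of amplitude $A_1$.

For $A$ near $A_1$, nesting keeps the curves away from the origin. Whenever $z_{j-1}z_j<0$, the speed $|\dot z_j|=d_j(|g_j(z_{j-1})|+|z_j|)$ is therefore bounded below. The total variation per period is bounded, so $\ell$ is bounded and $\Phi_\sigma(A)\to0$.

The bound on total variation also bounds $\int_0^T|z_j-g_j(z_{j-1})|\,dt$. Going twice around the loop then bounds $\int_0^T|z_n(t)-G^2(z_n(t-2\sigma))|\,dt$, where $\sigma$ is now an admissible shift. Since $2\sigma\equiv-\ell\pmod T$ and $\ell$ is bounded, the integral

$$\int_0^T\bigl(|z_n-G^2(z_n)|+|\dot z_n|\bigr)\,dt$$

stays bounded. If $A_1<A_+$, then $z_n$ ranges in $[G(A_1),A_1]$, where $0$ is the only fixed point of $G^2$. The integrand would be bounded below, contradicting $T\to\infty$. Hence $A_1=A_+$.

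The curves vary continuously and shrink to the origin, so they fill their interiors. By (14), $\min z_n\to A_-$ as $A\to A_+$. This proves (ii) and completes the proof. □

## C Proof of Lemma 4

Parametrizing the level set $Z_n=a$ by $C$ gives

$$S_n(a,u)=\int\frac{\rho(C)}{T(C)}\sum_{s:\,Z_n(C,s)=a}\frac{|u-\dot Z_n|}{|\dot Z_n|}\,dC.\tag{16}$$

Thus $E$ is an integral over $C$, and it suffices to compute the contribution of each $C$.

(a) Let $t_j^\uparrow(a)$ and $t_j^\downarrow(a)$ be the times at which $Z_j(C,\cdot)$ crosses the level $a$, continued from (15). Put $\mu_j=t_j^\uparrow+t_j^\downarrow$.

The inequalities (15) persist for every pair of levels $(a,b)$ inside the curve $(Z_{j-1},Z_j)$. Indeed, the interior is connected, and an equality would put $(a,b)$ on the curve. The contribution of $C$ to $H_j(a,b)$ is therefore $(\mu_j(b)-\mu_{j-1}(a))/T$. For $(a,u)$ inside $P_n(C,\cdot)$, the sum in (16) equals $2-u\mu_n'(a)$.

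The terms in (9) now telescope to

$$\bigl(2\tau+\mu_n(-x_0)-\mu_0(x_0)\bigr)/T.$$

Since $Z_0$ is a translate of $-Z_n$, the difference $\mu_n(-a)-\mu_0(a)$ is constant. Its value at $a=0$ is $\ell(C)$, so the contribution is $\Phi(C)$.

(b) By Step 4 of Appendix B, all $D_j$ vanish along $z$. By (6) and (7), the expression is constant in $t$, so we may average it over a period. For $C\ne A$, the averaged contribution is symmetric in the two waveforms. This is clear for the terms $H_j$. For the integral term, (16) gives

$$\frac{\sigma}{T(A)T(C)}\int\sum\Bigl|\frac1{\dot z_n}-\frac1{\dot Z_n}\Bigr|\,da,$$

where the sum runs over the pairs of crossings of the level $a$.

We may therefore use the formulas of (a), with the outer waveform as the reference, and average over the inner waveform $\tilde z$. The terms $H_j$ give the mean of $(\mu_n(\tilde z_n)-\mu_0(\tilde z_0))/T$. This equals $\ell/T$, because $\tilde z_0$ is a translate of $-\tilde z_n$. The integral term gives $2\sigma/T$. The total is $\Phi_\sigma(\max\{A,C\})$. □
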